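# The Cost of Mapping Chalice Assertions Back into Restricted Separation Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parkinson and Summers encoded *restricted separation logic*, in which every existential is witnessed by a points-to predicate, into a fragment of the implicit dynamic frames of Chalice. They left the reverse direction open. We determine its cost for these two predicate-free fragments. For $1\le q\le n$, every syntactically self-framing Chalice assertion of size $n$ with permissions at least $1/q$ has an equivalent in restricted separation logic of size $(2n/q)^{O(q)}$, and size $(2n/q)^{\Omega(q)}$ is necessary in the worst case. The cost is therefore polynomial for each fixed $q$, and $2^{\Theta(n)}$ in general. The lower bound survives if the target may use arbitrary heap-independent guards, receivers and permission amounts at no cost. We also show that a polynomial-size translation must introduce permissions as small as $n^{-\Omega(1)}$, even when its input mentions only full permissions.

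## 1. Introduction

Separation logic (SL) [9] and implicit dynamic frames (IDF) [20] both use permissions to specify programs with a mutable heap. They differ in how an assertion obtains a heap value. In SL, the value comes from a points-to predicate, which also requires permission. In IDF, an expression such as $x.f$ may be used freely, provided that another part of the assertion supplies the permission. Assertions that supply all the permissions they need are called *self-framing*.

Parkinson and Summers [15] gave the two logics a common semantics. They identified a fragment of SL close to what tools support, *restricted SL*, and mapped it into the assertions of the IDF verifier Chalice [11]. At the end of their Section 3 they ask whether self-framing assertions can be mapped back. They observe that aliasing appears to make this difficult even for the fragments supported by tools.

We answer the question for those fragments, with Chalice's syntactic notion of self-framing. A reverse mapping exists, and its optimal worst-case size is governed by the smallest permission in the input. With full permissions, aliasing can be handled in polynomial size. With small fractions, aliasing can hide a parity argument in the reason why a location is readable, and then every equivalent restricted SL assertion is exponentially large.

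#### Outline

We recall the two fragments (§2) and introduce a normal form that covers both (§3). We then construct the translation (§4) and prove the lower bounds (§5). Related work (§6) and the limits of the results (§7) come last. Technical lemmas are proved in Appendix A.

Our results, all for syntactically self-framing inputs of size at most $n$, are these:

- If all permissions are at least $1/q$, where $1\le q\le n$, there is a translation into restricted SL of size $(2n/q)^{O(q)}$ (Theorem 4.2).
- This is optimal up to the constant in the exponent, for the whole range of $q$ (Theorem 5.4 and Corollary 5.5).
- For inputs with only full permissions, the translation has size $O(n^5)$ and uses permissions of size $\Omega(n^{-4})$. If the output may only use permissions of at least $1/\rho$, the worst-case size becomes $2^{\Omega(n/\rho^3)}$ (Theorem 5.7).

The lower bounds need no complexity-theoretic assumption.

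## 2. Background and Motivation

### 2.1 Chalice and Restricted Separation Logic

The definitions in this section are those of [15]. *Values* are object identifiers (of which there are infinitely many), integers and $\mathtt{null}$. Expression evaluation is total, so we take a *location* to be any pair of a value and a field.

A *state* $(H,P,\sigma)$ consists of a total heap $H$ from locations to values, a mask $P$ from locations to rationals in $[0,1]$, and an environment $\sigma$. Masks are added and compared pointwise, and $\mathit{rds}(P)$ is the set of locations at which $P$ is positive. We write $\delta_\ell$ for the indicator function of the location $\ell$.

**Definition 2.1 (The Two Fragments).** Let $k$ range over integers and $\pi$ over rationals in $(0,1]$. *Chalice assertions* $p$ are given by

$$
\begin{aligned}
E&::=x\mid k\mid \mathtt{null}\mid E.f\\
B&::=E=E\mid E\ne E\mid B*B\\
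p&::=B\mid \mathit{acc}(E.f,\pi)\mid p*p\mid B\to p
\end{aligned}
$$

*Restricted SL assertions* $a$ are given by the following grammar, in whose last case $v$ does not occur in $e$:

$$
\begin{aligned}
e&::=x\mid k\mid \mathtt{null}\\
b&::=e=e\mid e\ne e\mid b*b\\
a&::=b\mid e.f\overset{\pi}{\mapsto}e\mid a*a\mid b\to a\mid \exists v.\ e.f\overset{\pi}{\mapsto}v*a
\end{aligned}
$$

The *size* of an assertion is the number of nodes in its syntax tree. Names and numerals count as one node each.

We call equalities and disequalities *literals*, and write $\mathsf{true}$ for $0=0$ and $\mathsf{false}$ for $0\ne0$. Literals ignore the mask. The assertion $\mathit{acc}(E.f,\pi)$ requires permission at least $\pi$ at $E.f$, and a points-to predicate also fixes the value there. The connective $*$ splits the mask into a sum of two masks and leaves the heap unchanged. Existentials have their usual meaning. An implication whose guard ignores the mask is a boolean conditional [15, §3]. Assertions are *equivalent* if they hold in the same states.

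### 2.2 Syntactic Self-Framing

Chalice checks framing from left to right. The check is expressed with ordinary conjunction and the magic wand of [15]. The judgement $H,P,\sigma\models A_1\mathbin{-\!*}A_2$ means that $H',P+P',\sigma\models A_2$ whenever:

- $P+P'\le1$, and $H'$ differs from $H$ only on $\mathit{rds}(P')\setminus\mathit{rds}(P)$;
- $H',P',\sigma\models A_1$, and no $P''\le P'$ with $\mathit{rds}(P'')\subsetneq\mathit{rds}(P')$ has this property.

**Definition 2.2 (Syntactic Self-Framing).** Write $\mathit{acc}(E.f,\_)$ for positive permission at $E.f$. The condition $\mathsf{sframed}$ is true for variables and constants. For a literal, it is the conjunction of the conditions for the two sides. Otherwise:

$$
\begin{aligned}
\mathsf{sframed}(E.f)&=\mathsf{sframed}(E)\wedge \mathit{acc}(E.f,\_)\\
\mathsf{sframed}(B_1*B_2)&=\mathsf{sframed}(B_1)\wedge(B_1\to\mathsf{sframed}(B_2))\\
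\mathsf{sframed}(\mathit{acc}(E.f,\pi))&=\mathsf{sframed}(E)\\
\mathsf{sframed}(B\to p)&=\mathsf{sframed}(B)\wedge(B\to\mathsf{sframed}(p))\\
\mathsf{sframed}(p_1*p_2)&=\mathsf{sframed}(p_1)\wedge(p_1\mathbin{-\!*}\mathsf{sframed}(p_2))
\end{aligned}
$$

An assertion $p$ is *syntactically self-framing* if $\mathsf{sframed}(p)$ holds in every state.

### 2.3 Two Obstacles

Consider $\mathit{acc}(x.f,1)*x=y*y.f=4$, an example from [15]. To read $y.f$, an SL assertion must spend some permission. The same amount must be deducted from whichever accessibility predicate covers that location, and which one does so may depend on the state.

The second obstacle is scope. In

$$(s=1\to\mathit{acc}(y.f_1,1))*(s=2\to\mathit{acc}(y.f_2,1))$$

each field may be read only under its guard. An SL variable bound under that guard is invisible elsewhere, so using many such values together requires nested case distinctions.

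Our translation makes the deductions while using few values together. Our lower bound shows that this is not always possible.

## 3. Access Plans

We use a normal form in which the essential difference between the two logics is whether a heap access may be free.

**Definition 3.1 (Plans).** A *plan* is a finite ordered forest. Each node $u$ is one of:

- a *test* $\varphi_u$;
- a *failure*, which is a leaf;
- an *access* $v_u:=e_u.f_u$, with a rational *price* $\pi_u\ge0$.

The $v_u$ are distinct fresh variables, and each $f_u$ is a fixed field. Tests, receivers $e_u$ and prices are arbitrary functions of the free variables and of the variables bound at proper ancestors of $u$. The *branch* of $u$ is the path from its root to $u$, inclusive.

A plan is *paid* if its prices are always positive. It is *plain* if its tests are SL literals, its receivers are SL expressions, and its prices are constants in $[0,1]$.

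A *valuation* is a pair $(H,\sigma)$. From the roots downwards, it gives each access a location $\ell_u=(\llbracket e_u\rrbracket,f_u)$ and gives $v_u$ the value $H[\ell_u]$. A node is *active* if all tests at its proper ancestors hold. We write $[u]\in\{0,1\}$ for this condition. The *failure count* and *demand* of the plan are

$$F=\sum_{u\text{ a failure}}[u],\qquad D=\sum_{u\text{ an access}}\pi_u\,[u]\,\delta_{\ell_u}.$$

The plan holds in $(H,P,\sigma)$ if $F=0$ and $D\le P$. The valuation is *feasible* if $F=0$ and $D\le1$, and $D$ is then the least mask satisfying the plan. Hence **two plans are equivalent exactly when they have the same feasible valuations and the same demand on each of them.**

We associate a plain plan $\mathsf{pl}(p)$ with each Chalice assertion $p$. An expression is evaluated by a chain of accesses of price zero, one per dereference. We call these accesses *reads*.

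- A literal used as an assertion becomes a chain evaluating its two sides, then a test of its negation, then a failure.
- The assertion $\mathit{acc}(E.f,\pi)$ becomes a chain evaluating $E$, then a leaf accessing the field $f$ at price $\pi$. We call this leaf a *claim*.
- A separating conjunction of assertions becomes the union of their forests.
- The assertion $B\to p'$ becomes a chain which evaluates and tests the literals of $B$ one at a time, from left to right, with $\mathsf{pl}(p')$ beneath it.

**Lemma 3.2 (Assertions as Plans).**

1. A Chalice assertion $p$ of size at most $n$ is equivalent to $\mathsf{pl}(p)$, which has at most $2n$ nodes and at most $n$ claims.
2. Every restricted SL assertion is equivalent to a plain paid plan with one access for each points-to predicate, priced at the permission of that predicate.
3. Every plain paid plan is equivalent to a restricted SL assertion of linear size whose permissions are the prices of the plan.

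(See Appendix A.1 for the proof.)

We apply the terminology of plans to $p$ through $\mathsf{pl}(p)$. A *clause* is an assertion of the form $\mathit{acc}(E.f,\pi)$, $B\to\mathit{acc}(E.f,\pi)$ or $B\to\mathsf{false}$. Iterated conjunctions associate to the left.

**Lemma 3.3 (Framing and Reads).**

1. If $p$ is syntactically self-framing, then in every feasible valuation its demand is positive at the location of every active read.
2. Let $p_1,\dots,p_k$ be clauses. Suppose that, for each $i$, every state satisfying $p_1*\dots*p_{i-1}$ has positive permission at the locations of all active reads of $p_i$. (For $i=1$ this refers to all states.) Then $p_1*\dots*p_k$ is syntactically self-framing.

(See Appendix A.2 for the proof.)

## 4. Mapping Implicit Dynamic Frames into Separation Logic

We must turn $\mathsf{pl}(p)$ into a paid plan. We charge a small price $\varepsilon$ for every read, and refund it from the claims on the same location, using inclusion–exclusion so that it is refunded exactly once.

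Computing the refunds takes further reads, which must be refunded in turn. To avoid a regress, we arrange that each further read is performed exactly when the original read is active. The number of times that an active read is paid for is then a constant, known before the prices are chosen.

Fix $p$ of size at most $n$, and $1\le q\le n$. Let $R$ and $C$ be the sets of reads and claims of $\mathsf{pl}(p)$, and put

$$K=\sum_{k=0}^{q+1}\binom{2n}{k}.$$

A *pattern* is a pair $\gamma=(r,I)$ with $r\in R$ and $I\subseteq C$, such that $1\le|I|\le q$ and all claims in $I$ have the field $f_r$. It is determined by the nonempty set $I\cup\{r\}$, so there are fewer than $K$ patterns. For each pattern:

- $i_\gamma$ is the first claim in $I$;
- $U_\gamma$ is the subforest consisting of $I\cup\{r\}$ and their ancestors;
- $\chi_\gamma\in\{0,1\}$ indicates that all nodes of $I\cup\{r\}$ are active and have the same location.

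**Lemma 4.1 (Correction Plans).** Let $\gamma=(r,I)$ be a pattern, and let $\varepsilon,c\in(0,\frac12]$ be rational. There is a plain paid plan with no failures and $O(nK)$ nodes whose demand, in every valuation, is

$$\varepsilon\sum_{r'\in R\cap U_\gamma}[r']\,\delta_{\ell_{r'}}\;+\;c\,\bigl(1+(-1)^{|I|}\chi_\gamma\bigr)\,[i_\gamma]\,\delta_{\ell_{i_\gamma}}.$$

Here activity and locations refer to $\mathsf{pl}(p)$.

*Proof sketch.* Evaluate $U_\gamma$ by a single decision tree. Since $U_\gamma$ has at most $q+1$ leaves, at most $q+1$ of its tests fail in any one run. (Full proof in Appendix A.3.)

**Theorem 4.2 (The Reverse Mapping).** Let $p$ be a syntactically self-framing Chalice assertion of size at most $n$, and let $Q$ be a common denominator of its permissions. Let $1\le q\le n$, and suppose that all permissions in $p$ are at least $1/q$, or that $q=n$. Then $p$ is equivalent to a restricted SL assertion of size $O(nK^2)$ whose permissions are multiples of $1/(QK^2)$.

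*Proof.* Put $\varepsilon=1/(QK^2)$. For $r\in R$ and $i\in C$ define

$$c_r=\varepsilon\,\bigl(1+\#\{\gamma: r\in U_\gamma\}\bigr),\qquad \pi_i'=\pi_i-\sum_{\gamma=(r,I):\ i_\gamma=i}c_r .$$

There are fewer than $K$ patterns, so $c_r\le 1/(QK)\le\frac12$ and

$$\sum_{i\in C}(\pi_i-\pi_i')<1/Q.\tag{1}$$

In particular, every $\pi_i'$ is positive.

Let $\Pi$ be the union of the following plans:

- a copy of $\mathsf{pl}(p)$ in which each read has price $\varepsilon$ and each claim $i$ has price $\pi_i'$;
- for each pattern $(r,I)$, the plan of Lemma 4.1 with $c=c_r$.

Then $\Pi$ is plain and paid, has $O(nK^2)$ nodes, and has prices that are multiples of $\varepsilon$. Its failure count equals that of $p$.

We compute its demand. An active read $r$ is charged $\varepsilon$ in the copy and once more for each $U_\gamma$ containing it, making $c_r$ in total. The terms $c_r[i_\gamma]\delta_{\ell_{i_\gamma}}$ restore the prices $\pi_i'$ to $\pi_i$. If $\chi_\gamma=1$, then $i_\gamma$ is active and $\ell_{i_\gamma}=\ell_r$. Writing $S_r$ for the number of active claims at $\ell_r$, we obtain

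$$D_\Pi=D_p+\sum_{r\in R}c_r\,[r]\,\delta_{\ell_r}\sum_{k=0}^{q}(-1)^k\binom{S_r}{k}.\tag{2}$$

Suppose that the valuation is feasible for $p$, and let $r$ be active. Then $S_r\ge1$ by Lemma 3.3(1). Also $S_r\le q$, either because each claim costs at least $1/q$ and $D_p\le1$, or because there are at most $n$ claims. The inner sum in (2) is therefore $(1-1)^{S_r}=0$. Hence $D_\Pi=D_p$, and the valuation is feasible for $\Pi$.

Suppose instead that it is infeasible for $p$. If $p$ has an active failure, so does $\Pi$. Otherwise $D_p[\ell]\ge1+1/Q$ at some location $\ell$. By (1), the claims in the copy alone then demand more than $1$ at $\ell$. In both cases the valuation is infeasible for $\Pi$.

Thus $\Pi$ is equivalent to $p$, and Lemma 3.2(3) completes the proof. ∎

The construction is syntactic and requires no alias analysis. For fixed $q$ its output has size $O(n^{2q+3})$. For full permissions we take $q=Q=1$, which gives size $O(n^5)$ and $\varepsilon=\Omega(n^{-4})$.

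On the first example of §2.3, it produces the following, up to trivial simplifications and with $\_$ for an unused witnessed variable:

$$x.f\overset{1-2\varepsilon}{\mapsto}\_\ *\ x=y\ *\ \bigl(\exists v.\ y.f\overset{\varepsilon}{\mapsto}v*v=4\bigr)\ *\ \bigl(\exists v.\ y.f\overset{\varepsilon}{\mapsto}v*(x\ne y\to x.f\overset{2\varepsilon}{\mapsto}\_)\bigr).$$

## 5. Lower Bounds

We bound the number of accesses in arbitrary paid plans, which need not be plain. By Lemma 3.2(2), the bounds apply to the number of points-to predicates in restricted SL. They continue to apply if that logic is given any language of heap-independent guards, receivers and positive permission expressions.

### 5.1 Narrow and Wide Branches

Let $Z$ be a finite set and $m\ge2$. Take variables $y$ and $s_z$, and distinct fields $f_{z,k}$, for $z\in Z$ and $1\le k\le m$. Let $\mathsf{Sel}(Z,m)$ be the conjunction of all clauses

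$$(s_z\ne1*\dots*s_z\ne m)\to\mathsf{false},\qquad s_z=k\to\mathit{acc}(y.f_{z,k},1).$$

A valuation *selects* $\kappa:Z\to\{1,\dots,m\}$ if $\sigma(s_z)=\kappa(z)$ for all $z$. The *slot* of $z$ is then the location $(\sigma(y),f_{z,\kappa(z)})$.

A plan *respects selection* if, in every feasible valuation, its demand vanishes at all locations with a field $f_{z,k}$ such that $k\ne\sigma(s_z)$. For a node $u$, let $J_u$ be the set of those $z$ for which some access on the branch of $u$ has a field $f_{z,k}$.

**Lemma 5.1 (Small Plans Have Narrow Branches).** Let $t\ge0$ be an integer, and let $\Pi$ be a paid plan which respects selection and has fewer than $m^{t+1}$ accesses. Then there is a $\kappa$ such that $|J_u|\le t$ for every node $u$ that is active in some feasible valuation selecting $\kappa$.

*Proof sketch.* Choose $\kappa$ at random. (Full proof in Appendix A.4.)

The next lemma forces locations onto a common branch. We say that a valuation *joins* a set of locations if all of them are accessed on the branch of a single active access.

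**Lemma 5.2 (Joining Locations).** Fix a plan, a valuation $(H,\sigma)$, and distinct locations $\ell_1,\dots,\ell_k$, where $k\ge1$. For $\beta\in\{0,1\}^k$, let $H_\beta$ be $H$ with $\beta_i$ stored at $\ell_i$. Keep $\sigma$ fixed.

1. If some $H_\beta$ joins these locations, then at least two do.
2. If none does, then $\sum_\beta(-1)^{|\beta|}D(H_\beta)=0$ and $\sum_\beta(-1)^{|\beta|}F(H_\beta)=0$.
3. If $H_0$ is infeasible, and all other $H_\beta$ are feasible with the same demand, then some $H_\beta$ with $\beta\ne0$ joins the locations.

(See Appendix A.5 for the proof.)

### 5.2 Expanders and Parity

We use one external theorem. For every $d\ge3$ and every even $N\ge2$, there is a $d$-regular bipartite multigraph $G_{N,d}$ on $\{1,\dots,N\}$ whose second largest adjacency eigenvalue is at most $\lambda=2\sqrt{d-1}$ [12, Theorem 1.1]. Parallel edges are treated as distinct.

For a set $S$ of vertices, let $\mathit{in}(S)$ be the number of edges inside $S$, and $\partial S$ the set of edges leaving it. Splitting the indicator vector of $S$ into a constant vector and an orthogonal one gives

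$$2\,\mathit{in}(S)\le d|S|^2/N+\lambda|S|\,(1-|S|/N).\tag{3}$$

Hence $|\partial S|=d|S|-2\,\mathit{in}(S)\ge(d-\lambda)|S|(1-|S|/N)$. Since $7-2\sqrt6>2$, in $G_{N,7}$ we have

$$|\partial S|\ge|S|\quad\text{whenever }|S|\le N/2.\tag{4}$$

The following is the form we need of the standard degree lower bound for Tseitin's parity formulas [8, 18, 21].

**Lemma 5.3 (A Parity Functional).** Let $N\ge28$ be a multiple of $4$, let $t=N/4$, and let $Z$ be the edge set of $G_{N,7}$. For every $J\subseteq Z$ with $|J|\le t$, there are a vertex $j$ and a linear functional $\Lambda$ on real functions of $\alpha\in\{0,1\}^Z$ with the following properties.

1. For every vertex $i$, $\Lambda(\mathit{odd}_i)=0$, where $\mathit{odd}_i(\alpha)=\bigl(\mathbf 1_{i=j}+\sum_{z\ni i}\alpha_z\bigr)\bmod2$.
2. If $\Phi\ge0$ depends on at most $t$ coordinates, then $\Lambda(\Phi)\ge0$.
3. If $\Phi\ge0$ depends only on the coordinates in $J$, and $\Phi(0)>0$, then $\Lambda(\Phi)>0$.

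(See Appendix A.6 for the proof.)

### 5.3 Assertions Framed by a Parity Argument

Let $N$ and $Z$ be as in Lemma 5.3, and let $m\ge2$. Each vertex $i$ has a variable $x_i$, and each edge has a slot. A vertex thus sees eight values: that of $x_i$, and those in the slots of its seven edges. It will claim permission $1/N$ to the field $g$ of each value that it sees an odd number of times.

Formally, $p_{N,m}$ is the conjunction of the following clauses, in this order. The fields $g$ and $h$ are new.

**(a)** The clauses of $\mathsf{Sel}(Z,m)$.

**(b)** The clause $\mathit{acc}(x_i.h,1)$, for each vertex $i$.

**(c)** One clause for each vertex $i$, each $(k_1,\dots,k_7)\in\{1,\dots,m\}^7$, and each $Y\subseteq\{0,\dots,7\}$ of odd size. Let $z_1,\dots,z_7$ be the edges at $i$. Put $E_0=x_i$, $E_l=y.f_{z_l,k_l}$ for $1\le l\le7$, and $E=E_{\min Y}$. Let $B_Y$ be the conjunction of $E_l=E$ for $l\in Y$ and $E_l\ne E$ for $l\notin Y$. The clause is

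$$(s_{z_1}=k_1*\dots*s_{z_7}=k_7*B_Y)\to\mathit{acc}(E.g,1/N).$$

**(d)** The clause $(x_1.g=0*\dots*x_N.g=0)\to\mathsf{false}$.

**Theorem 5.4 (Size Lower Bound).** Let $N\ge28$ be a multiple of $4$, and let $m\ge2$. The assertion $p_{N,m}$ is syntactically self-framing, has size $O(Nm^7)$, and uses only the permissions $1$ and $1/N$. Every equivalent paid plan has at least $m^{N/4+1}$ accesses.

*Proof.* The size and the permissions can be read off the definition.

*Self-framing.* We apply Lemma 3.3(2). Clauses (a) and (b) have no reads. A clause in (c) reads only after its selector tests have succeeded, so it reads only slots, which (a) covers.

For (d), consider a state satisfying (a)–(c). By (b), the $x_i$ have distinct values. The value of $x_j$ is therefore seen once as the value of a vertex variable, and twice for each edge whose slot contains it. The total is odd, so some vertex sees it an odd number of times. That vertex claims permission to $x_j.g$.

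*Making branches narrow.* Let $t=N/4$, and suppose that $\Pi$ is an equivalent paid plan with fewer than $m^{t+1}$ accesses. It respects selection, because $p_{N,m}$ does. Take $\kappa$ from Lemma 5.1. Fix distinct objects $o_0,\dots,o_N$ and an environment which selects $\kappa$, maps $y$ to $o_0$, and maps $x_i$ to $o_i$.

*Finding a branch that reads every $x_i.g$.* For $\alpha\in\{0,1\}^Z$, $\beta\in\{0,1\}^N$ and a vertex $j$, define a heap $H^j_{\alpha,\beta}$ as follows:

- the slot of $z$ contains $o_j$ if $\alpha_z=1$, and $o_0$ otherwise;
- $(o_i,g)$ contains $\beta_i$, for $1\le i\le N$;
- every other location contains $0$.

Each vertex claims any one location at most once in (c), so the demand of $p_{N,m}$ is at most $1$. The heap is therefore feasible exactly when $\beta\ne0$. Its demand does not depend on $\beta$.

When $\alpha=0$ the heap does not depend on $j$, and we write it $H_{0,\beta}$. By Lemma 5.2(3), there are a $\beta\ne0$ and an access $u$ of $\Pi$, active in $H_{0,\beta}$, whose branch accesses all of $(o_1,g),\dots,(o_N,g)$. Fix $\beta$ and $u$. By the choice of $\kappa$, we have $|J_u|\le t$.

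Take $j$ and $\Lambda$ from Lemma 5.3 for $J=J_u$. Let $w$ be an access on the branch of $u$ whose location in $H_{0,\beta}$ is $(o_j,g)$.

*Accounting at $(o_j,g)$.* For each access $w'$ of $\Pi$, let $\Phi_{w'}(\alpha)\ge0$ be its contribution to the demand at $(o_j,g)$ in $H^j_{\alpha,\beta}$. All these heaps are feasible, so $\Pi$ and $p_{N,m}$ have the same demand in them:

$$\sum_{w'}\Phi_{w'}(\alpha)=\frac1N\sum_{i=1}^N\mathit{odd}_i(\alpha)\qquad\text{for all }\alpha.\tag{5}$$

The contribution of $w'$ is determined by the values accessed on its branch, so $\Phi_{w'}$ depends only on the coordinates in $J_{w'}$. By the choice of $\kappa$, either $|J_{w'}|\le t$ or $\Phi_{w'}$ is identically zero. Hence $\Lambda(\Phi_{w'})\ge0$ for every $w'$.

Moreover $J_w\subseteq J_u$, and $\Phi_w(0)>0$ because $\Pi$ is paid. Hence $\Lambda(\Phi_w)>0$. So $\Lambda$ is positive on the left side of (5) and zero on the right side, a contradiction. ∎

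Let $T(n,q)$ be the least number such that every syntactically self-framing Chalice assertion of size at most $n$, with permissions at least $1/q$, has a restricted SL equivalent of at most that size.

**Corollary 5.5 (The Cost of the Reverse Mapping).** For all sufficiently large $n$ and all integers $1\le q\le n$,

$$T(n,q)=(2n/q)^{\Theta(q)},$$

with absolute constants in the exponent. With no restriction on permissions, the worst-case size is $2^{\Theta(n)}$.

*Proof.* The usual binomial estimate gives $K\le(6n/(q+1))^{q+1}$, and we also have $n\le(2n/q)^q$. Both upper bounds now follow from Theorem 4.2, the second by taking $q=n$.

For the lower bound, choose a constant $c\ge1$ such that $p_{N,m}$ has size at most $cNm^7$. Suppose that $q\ge28$. Let $N$ be the largest multiple of $4$ not exceeding $\min(q,n/(2^7c))$, and let $m=\lfloor(n/(cN))^{1/7}\rfloor$. For large $n$ we have $N\ge28$, $N=\Omega(q)$ and $m\ge2$. Also $2n/q\le2c(m+1)^7\le m^{O(1)}$. Theorem 5.4 gives

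$$T(n,q)\ge m^{N/4}\ge(2n/q)^{\Omega(q)}.$$

For $q<28$, it suffices to show $T(n,q)=\Omega(n)$. This holds because $\mathit{acc}(x.f_1,1)*\dots*\mathit{acc}(x.f_k,1)$ needs a points-to predicate for each field. The unrestricted lower bound follows from the case $q=n$. ∎

**Remark 5.6.** For restricted SL itself, three fields suffice in Theorem 5.4. Replace $y.f_{z,k}$ by $y_{z,k}.f$. Interpret the new variables as distinct objects which are not the value of any other variable and are stored in none of the heaps above. In a plain plan, an access then reaches $(\sigma(y_{z,k}),f)$ exactly when it is written $y_{z,k}.f$. Defining $J_u$ by these accesses, the proofs of Lemma 5.1 and Theorem 5.4 apply to these valuations unchanged.

### 5.4 Small Fractions Are Necessary

Our translation introduces small fractions even if its input has none. No polynomial-size translation can avoid this.

**Theorem 5.7 (Size versus Granularity).** For every integer $\rho\ge1$ and every even $N\ge2$, there is a syntactically self-framing Chalice assertion of size $O(\rho^2N)$, with only full permissions, such that every equivalent paid plan with prices at least $1/\rho$ has at least $2^{N/(32\rho)}$ accesses.

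*Proof.* Put $d=(32\rho)^2$, and let $V$ be the vertex set of $G_{N,d}$. This time the vertices have slots, and each edge $z$ has a new field $g_z$. The assertion is $\mathsf{Sel}(V,2)$ followed by the clauses

$$(s_i=k*s_j=k'*y.f_{i,k}=0*y.f_{j,k'}=0)\to\mathit{acc}(y.g_z,1),$$

one for each edge $z$, with endpoints $i<j$, and each $k,k'\in\{1,2\}$. It is syntactically self-framing by Lemma 3.3(2).

Let $\Pi$ be an equivalent paid plan with $M$ accesses and prices at least $1/\rho$. Put $t=\lfloor\log_2M\rfloor$. We show that $t\ge N/(32\rho)$, and may assume $t\le N$. Take $\kappa$ from Lemma 5.1, fix a valuation selecting it in which $y$ is an object, and store bits $\beta\in\{0,1\}^V$ in the slots. All the resulting valuations are feasible.

The demand at $y.g_z$ is $(1-\beta_i)(1-\beta_j)$. However the other bits are fixed, its alternating sum over $(\beta_i,\beta_j)$ is nonzero. By Lemma 5.2(1) and (2), at least two of the four settings join the slots of $i$ and $j$. By averaging, some $\beta$ joins the endpoint slots of at least half of the edges, that is, of at least $dN/4$ edges. Fix this $\beta$. In particular $t\ge2$.

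Each slot has demand $1$, so it has at most $\rho$ active accesses. List the at most $\rho N$ active accesses to slots in preorder. Cut the list into at most $2\rho N/t$ consecutive blocks of length at most $t$. For a block with first member $w$, let $S$ consist of $J_w$ together with the vertices whose slots the block accesses. Then $|S|\le2t$.

Every joined edge lies inside one of these sets. Indeed, its endpoint slots have active accesses $u_1$ and $u_2$, with $u_1$ an ancestor of $u_2$. Consider the block of $u_2$. Either $u_1$ belongs to it, or $u_1$ precedes its first member $w$. In the second case $u_1$ is an ancestor of $w$, because subtrees are intervals in preorder.

By (3), each set $S$ contains at most $2dt^2/N+2t\sqrt d$ edges. Therefore

$$\frac{dN}{4}\le\frac{2\rho N}{t}\Bigl(\frac{2dt^2}{N}+2t\sqrt d\Bigr)=4\rho dt+\frac{dN}{8},$$

which gives $t\ge N/(32\rho)$. ∎

Taking $N=\Theta(n/\rho^2)$ gives the bound $2^{\Omega(n/\rho^3)}$. A polynomial-size translation of full-permission assertions must therefore sometimes use permissions of size $O((\log n/n)^{1/3})$.

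## 6. Related Work

The closest work is that of Parkinson and Summers [15], from which we take the semantics, both fragments, the framing check and the question. Their encoding goes from SL to IDF. Jost and Summers [10] continue in that direction, translating a class of VeriFast specifications with recursive predicates into Chalice. Viper [13] uses IDF as an intermediate language for permission logics, and Dardinier et al. [6] give foundations for verifiers built in this way. Murali et al. [14] embed a precise fragment of SL into a first-order logic with frames. We know of no earlier size bounds for the reverse mapping studied here.

Fractional permissions are due to Boyland [5], and were brought to SL by Bornat et al. [3]. Their usual purpose is to share read access between threads. In Theorem 4.2 they share it between the scopes of one assertion.

Our lower bounds adapt established techniques. The parity formulas are Tseitin's [21], and the functional of Lemma 5.3 is that of Grigoriev [8] and Schoenebeck [18]. Sums of nonnegative functions of few variables, as in (5), are the certificates of the Sherali–Adams proof system [19]; see Göös et al. [7]. Selector variables are a standard means of amplifying lower bounds [2, 16], and Lemma 5.1 is a random restriction argument. Lemma 5.2 is the parity argument for decision trees, as used by Rivest and Vuillemin [17]. Cutting a computation into blocks is familiar from read-$k$ branching programs [4].

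What we add to these techniques is the observation that exact permission accounting yields such certificates, and the use of aliasing to make one graph frame all $N$ reads of clause (d). A separate graph for each read would have made the assertion quadratic in $N$.

## 7. Extensions and Applications

#### Verification Conditions

For syntactically self-framing $p$, Chalice's weakest pre-conditions of $\mathtt{exhale}\ p$ and $\mathtt{inhale}\ p$ for a post-condition $A$ are equivalent to $p*A$ and $p\mathbin{-\!*}A$ [15, §4]. These respect equivalence of assertions [15, §5]. Theorem 4.2 therefore lets us replace $p$ by a restricted SL assertion in either command. For fixed $q$, the overhead is polynomial.

#### Richer Guards

The polynomial bound relies on guards being conjunctions of literals, as they are in [15]. Suppose that guards could contain short-circuit disjunctions. Let $B$ be the conjunction, over $z\in Z$, of

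$$(s_z=1*y.f_{z,1}=0)\vee(s_z=2*y.f_{z,2}=0).$$

Consider a paid plan equivalent to $\mathsf{Sel}(Z,2)*(B\to\mathsf{false})$. By Lemma 5.2(3), for every $\kappa$ some feasible valuation selecting $\kappa$ joins all the slots. By Lemma 5.1, the plan has at least $2^{|Z|}$ accesses. With such guards, full permissions already force exponential size.

#### Unrestricted Existentials

The lower bounds rely on existentials being witnessed. Without that restriction, Ackermann's method of eliminating function symbols [1] gives a quadratic translation. Quantify the variables of all reads at the front, and delete the reads. For reads $r,r'$ of the same field, add $e_r=e_{r'}\to v_r=v_{r'}$. Beneath each claim $i$, add $e_r=e_i\to v_r=v_i$ for each read $r$ of its field.

If $p$ holds, the true heap values are witnesses. Conversely, any witnesses can be written into the heap consistently. The modified heap satisfies $p$, and agrees with the original one wherever its demand is positive. By Lemma 3.3(1) this includes all active reads, so the original heap satisfies $p$ too. Together with Theorem 5.4, this shows that insisting on witnessed existentials can cost an exponential factor within SL.

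#### Remaining Questions

We have not determined the constant in the exponent of Corollary 5.5. For polynomial-size translations of full-permission assertions, the smallest permission needed lies between about $n^{-4}$ and $n^{-1/3}$. Our lower bounds concern assertions written as trees, and do not cover targets with auxiliary predicates or shared subformulas.

## References

1. W. Ackermann. *Solvable Cases of the Decision Problem*. North-Holland, 1954.
2. P. Beame, T. Huynh and T. Pitassi. Hardness amplification in proof complexity. STOC, 2010.
3. R. Bornat, C. Calcagno, P. O'Hearn and M. Parkinson. Permission accounting in separation logic. POPL, 2005.
4. A. Borodin, A. Razborov and R. Smolensky. On lower bounds for read-$k$-times branching programs. *Computational Complexity* 3, 1993.
5. J. Boyland. Checking interference with fractional permissions. SAS, 2003.
6. T. Dardinier, M. Sammler, G. Parthasarathy, A. J. Summers and P. Müller. Formal foundations for translational separation logic verifiers. POPL, 2025. arXiv:2407.20002.
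7. M. Göös, A. Hollender, S. Jain, G. Maystre, W. Pires, R. Robere and R. Tao. Separations in proof complexity and TFNP. FOCS, 2022. arXiv:2205.02168.
8. D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science* 259, 2001.
9. S. Ishtiaq and P. O'Hearn. BI as an assertion language for mutable data structures. POPL, 2001.
10. D. Jost and A. J. Summers. An automatic encoding from VeriFast predicates into implicit dynamic frames. VSTTE, 2013.
11. K. R. M. Leino and P. Müller. A basis for verifying multi-threaded programs. ESOP, 2009.
12. A. W. Marcus, D. A. Spielman and N. Srivastava. Interlacing families IV: Bipartite Ramanujan graphs of all sizes. FOCS, 2015. arXiv:1505.08010.
13. P. Müller, M. Schwerhoff and A. J. Summers. Viper: A verification infrastructure for permission-based reasoning. VMCAI, 2016.
14. A. Murali, L. Peña, C. Löding and P. Madhusudan. A first-order logic with frames. ESOP, 2020. arXiv:1901.09089.
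15. M. J. Parkinson and A. J. Summers. The relationship between separation logic and implicit dynamic frames. *Logical Methods in Computer Science* 8(3:01), 2012.
16. R. Raz and P. McKenzie. Separation of the monotone NC hierarchy. *Combinatorica* 19, 1999.
17. R. Rivest and J. Vuillemin. On recognizing graph properties from adjacency matrices. *Theoretical Computer Science* 3, 1976.
18. G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. FOCS, 2008.
19. H. Sherali and W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics* 3, 1990.
20. J. Smans, B. Jacobs and F. Piessens. Implicit dynamic frames: Combining dynamic frames and separation logic. ECOOP, 2009.
21. G. S. Tseitin. On the complexity of derivation in propositional calculus. *Studies in Constructive Mathematics and Mathematical Logic, Part II*, 1968.

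## Appendix A. Proofs

### A.1 Proof of Lemma 3.2

(1) Each dereference and each accessibility predicate contributes one node, and each literal at most two more. This gives the size bounds.

Equivalence follows by induction on $p$. Literals and accessibility predicates are immediate. For $*$, failure counts and demands add, and $P\ge D_1+D_2$ holds exactly when $P=P_1+P_2$ for some masks $P_1\ge D_1$ and $P_2\ge D_2$. For $B\to p'$, the failure count and demand are those of $p'$ if $B$ holds, and zero otherwise.

(2) Treat literals, $*$ and $\to$ as in $\mathsf{pl}$. No reads arise. Translate $\exists v.\ e.f\overset{\pi}{\mapsto}v*a$ as an access of price $\pi$ above the plan of $a$. This is correct because the heap value is the only possible witness. Treat $e.f\overset{\pi}{\mapsto}e'$ as $\exists v.\ e.f\overset{\pi}{\mapsto}v*v=e'$, with $v$ fresh.

(3) Translate a forest as the separating conjunction of its trees, and the empty forest as $\mathsf{true}$. Translate a failure as $\mathsf{false}$, a test as an implication, and an access as a witnessed existential. The same induction proves equivalence. ∎

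### A.2 Proof of Lemma 3.3

By Definition 2.2, $\mathsf{sframed}(E)$ says that all locations read in evaluating $E$ have positive permission. Likewise, $\mathsf{sframed}(B)$ says this of the left-to-right evaluation of $B$, up to and including the first false literal. For a clause, $\mathsf{sframed}$ therefore says exactly that all active reads have positive permission.

(1) We prove the following by induction on $p$, and then take $P=0$:

> If $H,P,\sigma\models\mathsf{sframed}(p)$, $F_p=0$ and $P+D_p\le1$, then every active read of $p$ has its location in $\mathit{rds}(P+D_p)$.

For $p=B$, all literals are true, so $\mathsf{sframed}(B)$ covers all their reads. Accessibility predicates are immediate. For $B\to p'$, the active reads of the guard are covered by $\mathsf{sframed}(B)$. If $B$ holds we apply the induction hypothesis to $p'$, and otherwise there are no further active reads.

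For $p_1*p_2$, the induction hypothesis covers the reads of $p_1$. The mask $D_{p_1}$ is the least one satisfying $p_1$ in $(H,\sigma)$. We may therefore take $H'=H$ and $P'=D_{p_1}$ in the semantics of the wand, obtaining

$$H,\ P+D_{p_1},\ \sigma\models\mathsf{sframed}(p_2).$$

The induction hypothesis for $p_2$, with this mask, completes the case.

(2) Use induction on $k$. The case $k=1$ is the observation about clauses above. For $k>1$, put $p'=p_1*\dots*p_{k-1}$. By induction $\mathsf{sframed}(p')$ is valid, and it remains to prove $p'\mathbin{-\!*}\mathsf{sframed}(p_k)$.

Every extension considered by the wand has $H',P',\sigma\models p'$. By Lemma 3.2(1), satisfaction is preserved when the mask grows, so $H',P+P',\sigma\models p'$. By hypothesis, this state satisfies $\mathsf{sframed}(p_k)$. ∎

### A.3 Proof of Lemma 4.1

List the nodes of $U_\gamma$ in preorder. Process the list as follows, always placing further output beneath the node just emitted.

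- At a read, emit a copy of it with price $\varepsilon$.
- At a claim, emit nothing.
- At a test $\varphi$, emit two sibling tests, $\varphi$ and $\neg\varphi$. Beneath the first, continue with the rest of the list. Beneath the second, continue with the rest of the list but skip all descendants of the original test.

Call a complete sequence of choices a *route*. If a node is not skipped on a route, then its ancestors precede it and are not skipped either. The variables it needs are therefore in scope from that point on. Copies of variables are renamed apart.

Every valuation follows exactly one route. Along it, the copied variables have their original values, and the nodes not skipped are exactly the active nodes of $U_\gamma$. The copied reads thus contribute the first term of the required demand.

Let *pay $c'$* denote a leaf accessing $e_{i_\gamma}.f_r$ at price $c'$. End each route as follows.

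- If $i_\gamma$ was skipped, add nothing.
- Otherwise, if some other member of $I\cup\{r\}$ was skipped, pay $c$.
- Otherwise, test $e_i=e_r$ for each $i\in I$ in turn, each test with its negation as a sibling. Beneath each negation, pay $c$. Beneath the last equality, pay $2c$ if $|I|$ is even, and add nothing if $|I|$ is odd.

In every case, this contributes the second term of the required demand. The resulting plan is plain and paid, and has no failures.

A route is determined by the set of tests of $U_\gamma$ at which it chose the negation. None of these tests is an ancestor of another. Since $U_\gamma$ has at most $q+1$ leaves, there are at most $q+1$ of them. So there are at most $K$ routes, and each contributes $O(n)$ nodes. ∎

### A.4 Proof of Lemma 5.1

Say that a node *agrees* with $\kappa$ if $k=\kappa(z)$ for every field $f_{z,k}$ accessed on its branch.

Suppose that a node is active in a feasible valuation selecting $\kappa$. Every access on its branch is then active and contributes positive demand. Since the plan respects selection, the node agrees with $\kappa$.

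For uniformly random $\kappa$, an access $u$ with $|J_u|>t$ agrees with probability at most $m^{-(t+1)}$. There are fewer than $m^{t+1}$ accesses, so for some $\kappa$ no such access agrees. The same then holds for all nodes: both agreement and $J_u$ are determined by the last access on the branch of $u$, and $J_u$ is empty if there is none. ∎

### A.5 Proof of Lemma 5.2

(1) On a joining branch, take the first access by which all $k$ locations have been accessed. It is the first access on that branch to some $\ell_i$. Flipping $\beta_i$ changes nothing above this access, so it changes neither its activity nor its location. The new heap also joins the locations.

(2) Fix an access or failure $u$. Evaluate its branch in $H_\beta$ from the root, stopping at the first false test. This run determines the contribution of $u$ to $D$ or $F$.

All accesses performed in the run are active, so by hypothesis the run omits some $\ell_i$. Flip $\beta_i$ for the least such $i$. The run is unchanged, so this operation is an involution on $\{0,1\}^k$. It preserves the contribution of $u$ and reverses the sign $(-1)^{|\beta|}$. The alternating sum of the contributions of $u$ is therefore zero. Now sum over $u$.

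(3) Let $D^*$ be the common demand. If no heap joins the locations, then (2) and $\sum_{\beta\ne0}(-1)^{|\beta|}=-1$ give $F(H_0)=0$ and $D(H_0)=D^*\le1$. This contradicts the infeasibility of $H_0$. So some heap joins them, and by (1) so does one with $\beta\ne0$. ∎

### A.6 Proof of Lemma 5.3

For $L\subseteq Z$ with $|L|\le t$, let

$$\mathcal S_L=\{S\subseteq\{1,\dots,N\}: |S|\le t,\ \partial S\subseteq L\}.$$

If $S,S'\in\mathcal S_L$, then $S\cup S'$ and $S\triangle S'$ have at most $2t=N/2$ vertices, and their boundaries lie in $L$. By (4), they have at most $t$ vertices. Thus $\mathcal S_L$ is closed under union, and is a group under symmetric difference.

In particular, the union of all members of $\mathcal S_J$ has at most $t<N$ vertices. Choose $j$ outside it. Define

$$\psi_S(\alpha)=\prod_{i\in S}(-1)^{\mathit{odd}_i(\alpha)}=(-1)^{\mathbf 1_{j\in S}}\prod_{z\in\partial S}(-1)^{\alpha_z},\qquad \Lambda(\Phi)=\sum_{|S|\le t}\mathbb E\,[\Phi\,\psi_S],$$

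where the expectation is over uniform $\alpha\in\{0,1\}^Z$.

Suppose that $\Phi$ depends only on the coordinates in $L$, where $|L|\le t$. If $\partial S\not\subseteq L$, then averaging over a coordinate in $\partial S\setminus L$ shows that $\mathbb E[\Phi\psi_S]=0$. For fixed $\alpha$, the map $S\mapsto\psi_S(\alpha)$ is a homomorphism from $\mathcal S_L$ to $\{\pm1\}$. Its values sum to $|\mathcal S_L|$ if it is trivial, and to zero otherwise. Hence

$$\Lambda(\Phi)=|\mathcal S_L|\cdot\mathbb E\bigl[\Phi\cdot\mathbf 1\{\psi_S=1\text{ for all }S\in\mathcal S_L\}\bigr].\tag{6}$$

This proves part (2).

For part (1), take $L=\partial\{i\}$, which has $7\le t$ edges. Then $\{i\}\in\mathcal S_L$, so $\mathit{odd}_i$ vanishes on the event in (6).

For part (3), take $L=J$. No member of $\mathcal S_J$ contains $j$, so $\alpha=0$ belongs to the event in (6). Since $\Phi\ge0$ and $\Phi(0)>0$, the expectation is positive. ∎
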